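\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bmin}{\beta_{\min}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}

\title{A Short Proof of the Skew Brownian Limit\\
for Weight-Preserving Simulated Tempering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tawn, Roberts and Rosenthal showed that the temperature process of an
idealised weight-preserving tempering algorithm converges, after a change of
variable, to reflected skew Brownian motion. Their proof rests on an earlier
single-mode diffusion limit, which needs a second-order expansion of the
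acceptance probabilities, and on a separate analysis of the hottest
temperature. We give a direct proof which needs neither. Test functions are
specified by their fluxes between neighbouring temperatures, so that the
acceptance probabilities cancel from the generator exactly. One identity then
treats the interior, the reflecting ends and the junction of the modes. It also
gives the mixing bound $O(d[\log d]^2)$, in total variation and from every
starting point.

\medskip\noindent
\textbf{Keywords} Simulated Tempering $\cdot$ MCMC $\cdot$ Diffusion Limit
$\cdot$ Skew Brownian Motion
\end{abstract}

\section{Introduction}

Suppose that we wish to sample from a density on $\mathbb{R}^d$ with several
well-separated modes. Simulated tempering \citep{MP} lets a Markov chain move
along a ladder of increasingly flat versions of the density, in the hope that
it will change mode at the hot end and then return. The cost of the method
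depends on how quickly the ladder is traversed.

\citet{TRR} studied this question for a tempering scheme which keeps the weight
of each mode fixed. Their main result (their Theorem~3) concerns the inverse
temperature, signed according to the current mode and run $d$ times faster. It
states that a transformation of this process converges to reflected skew
Brownian motion as $d\to\infty$.

In this paper we give a short proof of that theorem. It has two ingredients: an
exact identity for nearest-neighbour chains, and the leading-order limit of the
acceptance probability. We prove both, and use no earlier result about
tempering or about scaling limits of birth and death chains. The textbook facts
that we need are stated in Section~\ref{sec:facts}.

Section~\ref{sec:earlier} reviews the existing proofs and the sources of our
method. Section~\ref{sec:flux} presents the identity and the convergence
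criterion which follows from it. Section~\ref{sec:main} states the results for
tempering, and Section~\ref{sec:conc} concludes. The proofs are in the
Appendix.

\section{Diffusion Limits for Tempering}
\label{sec:earlier}

\subsection{The Existing Proofs}

\citet{ARR} found the limiting acceptance rate of temperature moves for a
product target, and \citet[Theorem~6]{RR} obtained a diffusion limit for a
single mode. In the interior, their proof applies the generator to a fixed
smooth function. This produces the difference of two neighbouring acceptance
probabilities multiplied by $d^{1/2}$, so that difference has to be computed
with error $o(d^{-1/2})$. The test function is then stretched and perturbed to
deal with the ends of the ladder.

\citet{TRR} apply that theorem within each mode, transform the resulting
stochastic differential equation by It\^o's formula, and make a further Taylor
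expansion at the hottest temperature. \citet{RRT} follow the same plan for the
related ALPS algorithm, with additional calculations at the reflecting ends. We
know of no other proof of the skew Brownian limit for tempering.

\subsection{Birth and Death Chains}

The temperature process is a birth and death chain, and its acceptance
probabilities are the same in both directions along each edge. This symmetry
appears in \citet{RR}; see also \citet{BCB}. General invariance principles for
such chains are due to \citet{Stone} and, on trees, to \citet{ALW}. Our
Proposition~\ref{prop:ladder} is in substance a special case of these, but its
direct proof takes only a few lines.

That proof builds a test function by summing increments divided by
conductances. This device is familiar from one-dimensional homogenisation and
finite volume schemes. The closest form of it that we know is equation~(3.1) of
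\citet{JL}, for exclusion processes with random bonds. Our contribution is to
apply it to tempering, on a grid chosen so that the reflection and skewness
conditions hold exactly.

\section{Prescribing the Fluxes}
\label{sec:flux}

Throughout, $j\in\{1,2\}$ labels the modes, whose weights are $w_1=p$ and
$w_2=1-p$ with $0<p<1$.

\subsection{Ladder Chains}

\begin{definition}[Ladder Chain]
Let $\alpha_{j,k}\in(0,1]$ for $1\le k\le n$. The ladder chain has states
$(j,k)$, $0\le k\le n$, where the states $(j,0)$ are merged into a single
state $o$. Its transition probabilities are
\[
P\big((j,k),(j,k-1)\big)=\tfrac12\alpha_{j,k},\qquad
P\big((j,k-1),(j,k)\big)=
\begin{cases}
\tfrac12\alpha_{j,k}, & k\ge2,\\
\tfrac12w_j\alpha_{j,1}, & k=1,
\end{cases}
\]
and with the remaining probability it does not move.
\end{definition}

For a function $v$ on the states, define its \emph{fluxes} by
\[
\varphi_{j,k}=\alpha_{j,k}\,[\,v(j,k)-v(j,k-1)\,]\quad(1\le k\le n),
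\qquad \varphi_{j,n+1}=0 .
\]
Directly from the definition of $P$,
\begin{equation}\label{eq:flux}
(Pv-v)(j,k)=\tfrac12(\varphi_{j,k+1}-\varphi_{j,k})\quad(1\le k\le n),
\qquad
(Pv-v)(o)=\tfrac12\sum_j w_j\varphi_{j,1}.
\end{equation}
Conversely, we may choose $v(o)$ and the fluxes $\varphi_{j,k}$, $1\le k\le n$,
as we please, and recover $v$ from
\begin{equation}\label{eq:sum}
v(j,k)=v(o)+\sum_{i=1}^k\frac{\varphi_{j,i}}{\alpha_{j,i}} .
\end{equation}
When $v$ is specified in this way, the $\alpha_{j,k}$ are absent from
\eqref{eq:flux}. They occur only in the sum \eqref{eq:sum}, where an error of
$o(1)$ in each of them does no harm.

\subsection{The Limiting Diffusion}

Fix $L>0$ and continuous functions $A_j:[0,L]\to(0,1]$. We call the positive
half of $[-L,L]$ side~1 and the negative half side~2. For a function $u$ on
$[-L,L]$ we write $u_j(y)=u((3-2j)y)$, $0\le y\le L$.

\begin{definition}[Ladder Diffusion]\label{def:H}
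The ladder diffusion $H$ is the diffusion on $[-L,L]$, instantaneously
reflected at $\pm L$, whose scale and speed measures on side $j$ are
\begin{equation}\label{eq:scale}
\dd S=\frac{\dd y}{w_jA_j(|y|)},\qquad \dd m=2w_j\,\dd y .
\end{equation}
\end{definition}

Its generator is $G=\frac{\dd}{\dd m}\frac{\dd}{\dd S}$ (fact (A) in
Section~\ref{sec:facts}). Written out on each side, this is
\[
(Gu)_j=\tfrac12F_j',\qquad\text{where } F_j=A_ju_j' .
\]
The domain $\mathcal D$ consists of the continuous $u$ for which $u_j$ and
$F_j$ lie in $C^1[0,L]$, the value $F_j'(0)$ does not depend on $j$, and
\begin{equation}\label{eq:bc}
F_j(L)=0,\qquad \sum_j w_jF_j(0)=0 .
\end{equation}
The two conditions in \eqref{eq:bc} correspond to the two fluxes which are
missing from \eqref{eq:flux}, one above $k=n$ and one below $o$. This
observation gives the following result, proved in the Appendix.

\begin{proposition}\label{prop:ladder}
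Consider a sequence of ladder chains, indexed by $d$, with $n\to\infty$. Put
$\eps=L/(n+1)$ and place the state $(j,k)$ at the point $(3-2j)k\eps$. Let
$Y^{(d)}$ be the position of the chain when it takes its steps at the times of
an independent Poisson process of rate $\rho=\rho(d)$. Suppose that
\begin{equation}\label{eq:hyp}
\rho\eps^2\to1,\qquad \max_{j,k}|\alpha_{j,k}-A_j(k\eps)|\to0,
\end{equation}
and that $Y^{(d)}_0$ converges in law to $H_0$. Then $Y^{(d)}$ converges weakly
to $H$ in the Skorokhod topology.
\end{proposition}

\section{Diffusion Limit and Computational Complexity}
\label{sec:main}

\subsection{Assumptions}
\label{sec:ass}

We work with the model of \citet[Section~5.1]{TRR}. Fix $\bmin\in(0,1)$ and
one-dimensional densities $f_1,f_2$. The target at inverse temperature $\beta$
is $\sum_jw_jg_{j,\beta}$, where
\[
g_{j,\beta}(x)=\prod_{i=1}^d f_{j,\beta}(x_i),\qquad
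f_{j,\beta}=e^{-\psi_j(\beta)}f_j^{\,\beta},\qquad
\psi_j(\beta)=\log\int f_j(x)^\beta\,\dd x .
\]
As is implicit in that model, we take $\psi_j(\beta)$ and
$I_j(\beta)=\operatorname{Var}_{f_{j,\beta}}(\log f_j)$ to be finite for
$\beta\in[\bmin,1]$. Since $f_j^{\,\beta}\le f_j^{\,\bmin}+f_j$, we may
differentiate twice under the integral, which gives
$\psi_j\in C^2[\bmin,1]$ and $\psi_j''=I_j$.

Let $\ell$ be positive and continuous on $[\bmin,1]$. The inverse temperatures
are generated from $1$ by the rule $\beta\mapsto\beta-\ell(\beta)d^{-1/2}$,
stopping (as in \citealp{RR}) just before they fall below $\bmin$. We number
them from the hot end, so that
\begin{equation}\label{eq:levels}
\bmin\le b_0<\dots<b_n=1,\qquad b_k-b_{k-1}=\ell(b_k)\,d^{-1/2},
\qquad b_0\to\bmin .
\end{equation}

Mixing within a mode is instantaneous, and the mode can change only at the
hottest level. Thus one iteration from mode $j$ and level $k$ is as follows
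(compare Algorithm~1 of \citealp{RRT}).
\begin{enumerate}
\item[(i)] If $k=0$, redraw $j$ with probabilities $w_1,w_2$.
\item[(ii)] Draw $x$ from $g_{j,b_k}$.
\item[(iii)] Propose $k'=k\pm1$ with equal probabilities. Reject if
$k'\notin\{0,\dots,n\}$, and otherwise accept with probability
$\min\{1,\,g_{j,b_{k'}}(x)/g_{j,b_k}(x)\}$.
\end{enumerate}
Let $N$ be an independent Poisson process of rate one, and let $X_t^{(d)}$ be
the value of $(3-2j)b_k$ after $N(td)$ iterations.

The state space of $X^{(d)}$ is $\mathcal S=[-1,-\bmin]\cup[\bmin,1]$, with the
points $\pm\bmin$ identified. That is, we give $\mathcal S$ the topology for
which
\[
h(x)=\operatorname{sgn}(x)\int_{\bmin}^{|x|}\frac{\dd\beta}{\ell(\beta)}
\]
is a homeomorphism onto $[-L,L]$, where $L=h(1)$. This is how \citet{TRR} join
the two modes. The identification is necessary, because the limit changes sign
infinitely often as soon as it reaches the junction. Finally, we assume that
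$X_0^{(d)}$ converges in law in $\mathcal S$, to an arbitrary limit $X_0$.

\subsection{Main Results}

Our first result allows any spacing function $\ell$. It contains Theorem~2 of
\citet{TRR}, which describes the process up to its first visit to the hottest
level. As usual, $\Phi$ is the standard normal distribution function.

\begin{theorem}\label{thm:general}
Under the assumptions of Section~\ref{sec:ass}, let $H$ be the ladder diffusion
started from $h(X_0)$, with
\begin{equation}\label{eq:A}
A_j(h(\beta))=2\,\Phi\Big(-\tfrac12\,\ell(\beta)\sqrt{I_j(\beta)}\Big),
\qquad \bmin\le\beta\le1 .
\end{equation}
Then $X^{(d)}$ converges weakly to $X=h^{-1}(H)$ in the Skorokhod topology as
$d\to\infty$. The same is true when the processes are stopped on first reaching
the hottest level.
\end{theorem}

\begin{remark}
Write $a_j=A_j\circ h$. In mode $j$ and in the variable $\beta$, the generator
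is $u\mapsto\frac12\ell\,(\ell a_ju')'$. If $\ell$ and $a_j$ are $C^1$, this
has variance $\ell^2a_j$ and drift $\frac12\ell\,(\ell a_j)'$, which are the
coefficients found by \citet{RR}.
\end{remark}

The next result is the main theorem of \citet{TRR}, together with the excursion
weights given in the remark which follows it there.

\begin{theorem}\label{thm:skew}
Suppose in addition that $I_j=I_0/r_j$ and $\ell=\ell_0I_0^{-1/2}$, for a
positive function $I_0$ and positive constants $r_1,r_2,\ell_0$. Put
\[
s_j=\Big[2\,\Phi\Big(\frac{-\ell_0}{2\sqrt{r_j}}\Big)\Big]^{1/2},
\qquad z(y)=y/s_j\ \text{ on side } j .
\]
Then $X^{(d)}$ converges weakly in the Skorokhod topology to a process $X$ for
which $Z=z(h(X))$ is skew Brownian motion, reflected at $L/s_1$ and at
$-L/s_2$. Its positive and negative excursions have weights proportional to
$ps_1$ and $(1-p)s_2$.
\end{theorem}

\subsection{Complexity Order}

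In the Exponential Power Family case we have
$f_j(x)\propto e^{-\lambda_j|x|^{r_j}}$, so that $I_j(\beta)=1/(r_j\beta^2)$
and $\ell(\beta)=\ell_0\beta$. \citet{TRR} arrive at the order $d[\log d]^2$ by
taking $\bmin$ of order $d^{-2}$ in the limiting process. Since
Theorem~\ref{thm:skew} keeps $\bmin$ fixed, this step needs an argument of its
own. The identity \eqref{eq:flux} supplies one, in combination with the
standard monotone coupling of birth and death chains.

\begin{theorem}\label{thm:mix}
In the Exponential Power Family case with $\ell(\beta)=\ell_0\beta$, there are
constants $C$ and $d_0$, depending only on $p,r_1,r_2,\ell_0$, with the
following property. Let $d\ge d_0$, $\bmin\in(0,1)$ and $t\ge1$. From any
starting state, the law of $(j,k,x)$ at step (ii) of iteration $t+1$ is within
total variation distance
\[
C\,d\,[\log\bmin]^2/t
\]
of the joint target $w_jg_{j,b_k}(x)/(n+1)$. In particular, if $\bmin$ is of
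order $d^{-2}$ then the mixing time is $O(d[\log d]^2)$.
\end{theorem}

\subsection{More than Two Modes}

With $J$ modes of positive weights $w_1,\dots,w_J$, replace $[-L,L]$ by $J$
copies of $[0,L]$ joined at $0$. Under the proportionality condition of
Theorem~\ref{thm:skew}, the operator $(G,\mathcal D)$ generates a Feller
diffusion on this star \citep{FW}. After distances on ray $j$ are divided by
$s_j$, it is Walsh's Brownian motion \citep{BPY} with weights proportional to
$w_js_j$ and reflection at the tips. The identity \eqref{eq:flux}, the proof of
Proposition~\ref{prop:ladder} and the verification of \eqref{eq:hyp} do not use
$J=2$. They therefore give convergence to this process as they stand.

\section{Conclusion and Further Work}
\label{sec:conc}

The skew Brownian limit depends on only two properties of the acceptance
probabilities: they are symmetric along each edge, and they converge uniformly.
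Once the fluxes are prescribed, the drift, the reflection and the skewness all
follow from \eqref{eq:flux}.

Like the original theorem, our results concern the idealised algorithm, with
perfect mixing within modes and at the hottest level. Without perfect
within-mode mixing the pair $(j,k)$ is no longer Markov. It would be
interesting to know whether the same test functions, with a correction
depending on $x$, can treat that case.

\section{Appendix}

\subsection{Standard Facts}
\label{sec:facts}

We use the following three results. The first describes the limit process. The
second is the generator criterion on which the earlier proofs also rely, and
the third takes the place of the central limit theorem.

\begin{enumerate}
\item[(A)] Let $\dd S$ and $\dd m$ have densities on a compact interval which
are bounded above and away from zero. The diffusion with scale $S$, speed $m$
and instantaneously reflecting ends is a Feller process with continuous paths.
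Its generator is $\frac{\dd}{\dd m}\frac{\dd}{\dd S}$, acting on those
continuous $u$ for which $\dd u/\dd S$ is continuous, vanishes at both ends,
and has a continuous derivative with respect to $m$. From an interior point the
process enters both sides immediately. See \citet[Chapters~3--5]{IM} or
\citet[Section~VII.3]{RY}. Skew Brownian motion with excursion weights
proportional to $q_1,q_2$ is given by $\dd S=\dd z/q_j$ and
$\dd m=2q_j\,\dd z$ on side $j$ \citep[Section~4]{Lejay}.

\item[(B)] Let $H$ be a Feller process on a compact metric space $E$, with
generator $(G,\mathcal D)$. Let $Y^{(d)}$ be continuous-time Markov chains on
finite sets $E_d\subset E$, with generators $G_d$, such that $Y_0^{(d)}$
converges in law to $H_0$. Suppose that for each $u\in\mathcal D$ there are
functions $v_d$ on $E_d$ with
\[
\max_{E_d}|v_d-u|\to0,\qquad \max_{E_d}|G_dv_d-Gu|\to0 .
\]
Then $Y^{(d)}$ converges weakly to $H$ in the Skorokhod topology
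\citep[Theorems~1.6.1 and~4.2.11]{EK}.

\item[(C)] If the moment generating functions of a sequence of probability laws
are finite on a fixed interval around $0$, and converge there to the finite
moment generating function of a law $\nu$, then the laws converge weakly to
$\nu$ \citep{Curtiss}.
\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:ladder}}

The generator of $Y^{(d)}$ is $G_dv=\rho\,(Pv-v)$. Given $u\in\mathcal D$,
define $v$ by
\[
v(o)=u(0),\qquad \varphi_{j,k}=\eps F_j(k\eps).
\]
This formula is also valid for $k=n+1$, because $F_j(L)=0$. By \eqref{eq:sum}
and \eqref{eq:hyp}, and since $u_j'$ is continuous and $A_j$ is bounded away
from zero,
\begin{equation}\label{eq:riemann}
v(j,k)=u(0)+\sum_{i=1}^k\eps\,u_j'(i\eps)\,\frac{A_j(i\eps)}{\alpha_{j,i}}
=u_j(k\eps)+o(1)
\end{equation}
uniformly in $k$. By \eqref{eq:flux}, for $1\le k\le n$,
\begin{equation}\label{eq:exact}
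G_dv(j,k)=\frac{\rho\eps}{2}\big[F_j((k+1)\eps)-F_j(k\eps)\big]
=\rho\eps^2\cdot\frac1\eps\int_{k\eps}^{(k+1)\eps}(Gu)_j(y)\,\dd y .
\end{equation}
Because $\sum_jw_jF_j(0)=0$, the value $G_dv(o)$ is the same expression at
$k=0$, averaged over $j$ with weights $w_j$. So at every state, $G_dv$ equals
$\rho\eps^2$ times an average of $Gu$ over points within distance $\eps$. Since
$Gu$ is uniformly continuous and $\rho\eps^2\to1$, we have
$\max|G_dv-Gu|\to0$. The result follows from (B). \qed

\subsection{Proof of Theorem~\ref{thm:general}}

Averaging over step (ii), a proposed move between levels $k-1$ and $k$ in mode
$j$ is accepted with probability
\begin{equation}\label{eq:alpha}
\alpha_{j,k}=\int\min\{g_{j,b_{k-1}}(x),\,g_{j,b_k}(x)\}\,\dd x\in(0,1],
\end{equation}
whichever its direction. Step (i) forgets the mode at level $0$. Hence the pair
$(j,k)$ is a ladder chain, and we need only check \eqref{eq:hyp} with $\rho=d$.

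The limit in the next lemma is that of \citet{ARR}. We obtain it uniformly by
using the Hellinger transform, a standard tool of asymptotic statistics.

\begin{lemma}\label{lem:acc}
With $A_j$ as in \eqref{eq:A}, we have
$\max_{j,k}|\alpha_{j,k}-A_j(h(b_k))|\to0$.
\end{lemma}

\begin{proof}
Fix $j$ and drop it from the notation. By compactness and the continuity of
$A\circ h$, it suffices to consider a subsequence of dimensions along which
neighbouring levels $a=b_{k-1}$ and $b=b_k$ converge to some $\beta$, and to
show that $\alpha_k\to2\Phi(-\sigma/2)$, where
$\sigma=\ell(\beta)\sqrt{I(\beta)}$.

Let $\nu_d$ be the image of the finite measure $\sqrt{g_ag_b}\,\dd x$ under the
map $\log(g_b/g_a)$, so that $\alpha_k=\int e^{-|y|/2}\,\nu_d(\dd y)$. For
$|\theta|<\frac12$ and $t=\frac12+\theta$,
\[
\int e^{\theta y}\,\nu_d(\dd y)=\int g_a^{1-t}g_b^{\,t}\,\dd x
=\exp\Big\{d\,\big[\psi((1-t)a+tb)-(1-t)\psi(a)-t\psi(b)\big]\Big\}.
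\]
By the error formula for linear interpolation, the exponent equals
$-\frac12t(1-t)\,d\,(b-a)^2I(\xi)$ for some $\xi\in[a,b]$. By
\eqref{eq:levels}, this tends to $\sigma^2\theta^2/2-\sigma^2/8$. Thus the mass
of $\nu_d$ tends to $e^{-\sigma^2/8}$, and by (C) the normalised measures
converge weakly to the law of $\sigma W$, with $W$ standard normal. Therefore
\[
\alpha_k\to e^{-\sigma^2/8}\,\mathbb E\,e^{-\sigma|W|/2}=2\,\Phi(-\sigma/2).
\qedhere
\]
\end{proof}

Since $\ell$ is positive and uniformly continuous, \eqref{eq:levels} gives
$h(b_k)-h(b_{k-1})=d^{-1/2}(1+o(1))$ uniformly in $k$. Also $h(b_0)\to0$ and
$h(b_n)=L$. Summing the increments shows first that $nd^{-1/2}\to L$, and then
that
\begin{equation}\label{eq:grid}
d\eps^2\to1,\qquad \max_k|h(b_k)-k\eps|\to0 .
\end{equation}
Together with Lemma~\ref{lem:acc}, this proves \eqref{eq:hyp}. It also shows
that $\sup_t|h(X_t^{(d)})-Y_t^{(d)}|\to0$. By Proposition~\ref{prop:ladder},
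$h(X^{(d)})$ converges weakly to $H$, and so $X^{(d)}$ converges weakly to
$h^{-1}(H)$.

For the stopped processes, let $\tau_d$ and $\tau$ be the first zeros of
$Y^{(d)}$ and $H$. By Skorokhod's representation theorem and the continuity of
$H$, we may suppose that $Y^{(d)}\to H$ locally uniformly, almost surely. Then
$\liminf\tau_d\ge\tau$. By (A), $H$ takes both signs immediately after $\tau$,
and $Y^{(d)}$ cannot change sign without visiting $0$, so
$\limsup\tau_d\le\tau$. Hence the stopped paths converge too. \qed

\subsection{Proof of Theorem~\ref{thm:skew}}

Convergence is given by Theorem~\ref{thm:general}, in which now
$A_j\equiv s_j^2$. Substituting $y=s_jz$ in \eqref{eq:scale}, the scale and
speed measures of $Z$ on side $j$ are $\dd z/(w_js_j)$ and $2w_js_j\,\dd z$.
The reflecting ends become $L/s_1$ and $-L/s_2$. By (A), this is the stated
skew Brownian motion. \qed

\begin{remark}
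Theorems~\ref{thm:general} and~\ref{thm:skew} do not depend on our conventions
at the hottest level. The calculation in the appendix of \citet{TRR} lets that
level always propose a move to level $1$, which removes the factor $\frac12$ at
$o$ in \eqref{eq:flux}. In that case take $\eps=L/(n+\frac12)$ and
$\varphi_{j,k}=\eps F_j((k-\frac12)\eps)$; then $G_dv$ is again $\rho\eps^2$
times a local average of $Gu$. One may also add a shorter final step so that
the ladder ends exactly at $\bmin$. By the proof of Lemma~\ref{lem:acc} its
acceptance probability stays bounded away from zero, so it changes
\eqref{eq:riemann} and \eqref{eq:grid} by $O(\eps)$ and leaves \eqref{eq:exact}
intact.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:mix}}

Let $d>\ell_0^2$. Here $b_{k-1}/b_k=1-\ell_0d^{-1/2}$, so
$n\le d^{1/2}|\log\bmin|/\ell_0$. The case $n=0$ is trivial, so let $n\ge1$.
The substitution $x\mapsto b_k^{1/r_j}x$ in \eqref{eq:alpha} shows that
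$\alpha_{j,k}$ equals its value $\alpha_j$ for the two coldest levels. This
value does not depend on $\bmin$, nor (by scaling) on $\lambda_j$, and it tends
to $s_j^2$ by Lemma~\ref{lem:acc}.

Arrange the states on a line, from $(2,n)$ on the left to $(1,n)$ on the right.
Run copies of the chain from all states, using a common uniform variable $U$ at
each iteration. A copy moves left if $U$ is less than its probability of moving
left, and moves right if $1-U$ is less than its probability of moving right.
These probabilities are at most $\frac12$, so two copies never move in opposite
directions, and their order is preserved. All copies have therefore met by the
time $T$ at which the copy started from $(2,n)$ reaches $(1,n)$.

To find $\mathbb E\,T$, prescribe the fluxes
\[
\varphi_{1,k}=2k+2(n+1)w_2/w_1,\qquad \varphi_{2,k}=-2(n+1-k),
\qquad 1\le k\le n .
\]
By \eqref{eq:flux}, $Pv-v=1$ at every state except $(1,n)$. Optional stopping
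for this finite irreducible chain, followed by \eqref{eq:sum}, gives
\[
\mathbb E\,T=v(1,n)-v(2,n)
=n(n+1)\Big[\frac{1+2w_2/w_1}{\alpha_1}+\frac1{\alpha_2}\Big]
\le C\,d\,[\log\bmin]^2
\]
for $d\ge d_0$. The ladder chain is reversible with respect to
$\mu(o)=1/(n+1)$ and $\mu(j,k)=w_j/(n+1)$, $k\ge1$. Its law after $t$
iterations is thus within total variation distance
$\mathbb P(T>t)\le\mathbb E\,T/t$ of $\mu$. Steps (i) and (ii) form a Markov
kernel which carries $\mu$ to the joint target, and a kernel cannot increase
total variation distance. \qed

\end{document}
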